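# Sharp Convergence Rates for Power Series Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case error of multivariate scattered data interpolation with power series kernels as a function of the fill distance. On the unit ball we obtain an asymptotic equality, including the constant, for the exponential and Gaussian kernels. For the Szegő kernel we obtain upper and lower bounds that differ by a constant factor. These results cover all derivatives and are uniform in the space dimension. On the cube we identify the optimal exponents $a$ and $A$ in Zwicknagl's bounds $e^{a\log(bh)/h}$ and $e^{-A/h}$, the first explicitly and the second by an extremal problem. The main tool is a Schwarz lemma for holomorphic functions with a dense set of real zeros.

**Keywords:** power series kernels, Gaussian kernel, fill distance, Schwarz lemma, error bounds, optimal convergence rates

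**Classification:** 41A05, 41A25, 41A44, 41A63, 32A10

## 1 Introduction

Zwicknagl [1] introduced the *power series kernels*

$$K(x,y)=\sum_{\alpha\in\mathbb N_0^d}w_\alpha\frac{x^\alpha y^\alpha}{\alpha!^2}\tag{1}$$

and proved that interpolation with them converges exponentially on the cube $Q=[-1,1]^d$. For a function of native space norm one and data with small fill distance $h$, the uniform error is at most

$$e^{a\log(bh)/h}\ \text{ if } w_\alpha\le\lambda^{|\alpha|}\alpha!,\qquad e^{-A/h}\ \text{ if } w_\alpha\le c^{|\alpha|}\alpha!^2,\ c<1,\tag{2}$$

see [1, Theorem 3, Corollary 1]. Her bounds for derivatives have $\sqrt h$ in the denominators. The proof of (2) rests on the polynomial reproduction of Madych and Nelson [2,3], and it gives $a\le 1/(48\gamma_d)$ and $A\le1/(24\gamma_d)$ with a number $\gamma_d\ge2^dd!$. The optimal rate, for the Gaussian in particular, is posed as an open problem in [1, Section 8].

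Rieger and Zwicknagl obtained rates of the form (2) from sampling inequalities, also for derivatives [4], and on more general domains by oversampling near the boundary [5]. They do not determine the best exponents. Much sharper information is available in one variable [6,7,8,9]. In particular, Karvonen [9] has almost matching bounds for the minimal error with $n$ nodes. Univariate upper bounds extend to data sets that contain a tensor grid [10], but a scattered set need not contain one.

We treat arbitrary data sets in any dimension. Let $E_k(h,\Omega)$ be the worst-case error of the $k$-th derivatives on $\Omega$ at fill distance $h$, as defined in Section 3. For the Gaussian $e^{-\lambda|x-y|^2/2}$ and the unit ball $B$ we prove

$$E_k(1/n,B)\sim\sqrt2\,e^{-\lambda/2}\Big(\frac{n\log n}2\Big)^k\Big(\frac{2\sqrt\lambda}e\Big)^n\frac1{\sqrt{n!}}\qquad(n\to\infty).$$

The same formula without $e^{-\lambda/2}$ holds for $w_\alpha=\lambda^{|\alpha|}\alpha!$. For $w_\alpha=c^{|\alpha|}\alpha!^2$ we prove

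$$E_k(h,B)\asymp\Big(\frac{\log(1/h)}h\Big)^ke^{-A_*/h},\qquad A_*=\frac{(1+c)\log(1+c)-(1-c)\log(1-c)}{2c}-\log(2\sqrt c).\tag{3}$$

Both statements are uniform in $d$. Thus on the ball no scattered set is substantially worse than equidistant points on an interval.

On the whole cube we find the asymptotics of $\log E_k$ in both cases of (2). The optimal $a$ is $1/2$ for every $d$ and $k$, and more generally it is $\nu/2$ for $w_\alpha=\lambda^{|\alpha|}\alpha!^{2-\nu}$. In the second case $-h\log E_k(h,Q)$ converges to a number $A_d$ that does not depend on $k$. We characterize $A_d$ by an extremal problem and show that $\frac16\log(1/c)\le A_d\le A_*$. So neither exponent degenerates as the dimension grows. We have no closed formula for $A_d$ when $d\ge2$.

Our method has two sources. Olevskii and Ulanovskii [11] prove Beurling's sampling theorem by joining a maximum point of a band-limited function to the nearest node and using a result of Duffin and Schaeffer [12] on that line. Glazyrin, Karasev and Polyanskii [13], following Ortega-Moreno [14] and Zhao [15], show that some point of $B$ has distance at least $1/n$ from the zeros of a given nonzero polynomial of degree $n$. They maximize the polynomial times a radial multiplier, which is the infinite product in (7) below. We turn this into a quantitative estimate for holomorphic functions. The new steps are a boundary estimate for a modified multiplier on the complex sphere and a contour inequality that retains enough information to give exact constants.

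Sections 2 and 3 fix the setting, and Section 4 proves the Schwarz lemma. Sections 5 and 6 treat the ball and the cube.

## 2 Power Series Kernels

We write $|z|$ for the Euclidean norm on $\mathbb C^d$, and $z\cdot z'=\sum z_jz_j'$. Put $\mathbb B_R=\{z\in\mathbb C^d:|z|\le R\}$ and $B=\mathbb B_1\cap\mathbb R^d$.

Let $w_\alpha>0$ and $\sum w_\alpha/\alpha!^2<\infty$. The native space $\mathcal N_K$ of (1) consists of the real power series $f=\sum f_\alpha x^\alpha$ with

$$\|f\|_{\mathcal N_K}^2=\sum_\alpha\frac{\alpha!^2}{w_\alpha}f_\alpha^2<\infty,$$

see [1, Section 2]. The Cauchy–Schwarz inequality gives $|f(z)|^2\le K(z,\bar z)\|f\|_{\mathcal N_K}^2$ at complex points.

Decreasing the weights shrinks the unit ball of $\mathcal N_K$. Upper bounds for the two classes in (2) therefore follow from those for their largest members,

$$K_{\exp}(x,y)=e^{\lambda x\cdot y},\qquad K_S(x,y)=\prod_{j=1}^d\frac1{1-cx_jy_j}.$$

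The native norm of the Szegő kernel $K_S$ is the Hardy space norm on the polydisc of radius $c^{-1/2}$. For $\mu\ge0$ we also consider

$$K_\mu(x,y)=e^{-\mu|x|^2}e^{\lambda x\cdot y}e^{-\mu|y|^2}.$$

Then $K_0=K_{\exp}$, and $K_{\lambda/2}$ is the Gaussian. Multiplication by $e^{-\mu x\cdot x}$ maps $\mathcal N_{K_{\exp}}$ isometrically onto $\mathcal N_{K_\mu}$.

A real line meeting $B$ is always written as $p+t\theta$ with $|p|\le1$, $|\theta|=1$ and $p\cdot\theta=0$. For $R>1$ its complexification meets $\mathbb B_R$ in the disc $|t|\le\rho:=\sqrt{R^2-|p|^2}$. We set

$$I_R(f;p,\theta)^2=\frac1{2\pi}\int_0^{2\pi}|f(p+\rho e^{i\vartheta}\theta)|^2d\vartheta,\qquad I_R(f)=\sup_{p,\theta}I_R(f;p,\theta).$$

**Lemma 1** *Let $\|f\|_{\mathcal N_K}\le1$. If $K=K_{\exp}$ and $R=\sqrt{n/\lambda}>1$ with $n\in\mathbb N$, then $I_R(f;p,\theta)^2\le e^{\lambda|p|^2}n^n/n!$. If $K=K_S$ and $1<R<c^{-1/2}$, then $I_R(f)^2\le1/(1-c)$.*

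*Proof:* Restriction to a subset is a contraction into the native space of the restricted kernel [16]. Write $f(p+t\theta)=\sum\phi_jt^j$, so that $I_R(f;p,\theta)^2=\sum\phi_j^2\rho^{2j}$.

The kernel $K_{\exp}$ restricts to $e^{\lambda|p|^2}e^{\lambda tt'}$. Hence $\sum\phi_j^2j!/\lambda^j\le e^{\lambda|p|^2}$, and the first claim follows from $(\lambda\rho^2)^j/j!\le n^n/n!$.

The weights of $K_S$ are at most those of $(1-c\,x\cdot y)^{-1}$, considered on $|x|,|y|<c^{-1/2}$. This kernel restricts to $(1-c|p|^2)^{-1}\sum_j(tt'/\rho_0^2)^j$ with $\rho_0^2=1/c-|p|^2>\rho^2$. Hence $\sum\phi_j^2\rho_0^{2j}\le1/(1-c)$. □

## 3 Interpolation in the Native Space

Data sets $X$ are subsets of $Q$, and $\Omega$ is either $B$ or $Q$. The fill distance is $h_{X,\Omega}=\sup_{x\in\Omega}\operatorname{dist}(x,X)$. We measure errors by

$$|f|_{k,\Omega}=\max\{|\partial_\theta^kf(x)|:x\in\Omega,\ \theta\in\mathbb R^d,\ |\theta|=1\},\qquad k\in\mathbb N_0 .$$

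By polarization this controls every $D^\beta f$ with $|\beta|=k$, up to a factor depending only on $k$. With $Z(f)=\{x\in Q:f(x)=0\}$ we define

$$E_k(h,\Omega)=\sup\{|f|_{k,\Omega}:\|f\|_{\mathcal N_K}\le1,\ h_{Z(f),\Omega}\le h\}.\tag{4}$$

This is a nondecreasing function of $h$.

The kernel interpolant $s_{f,X}$ on a finite set $X$ is an orthogonal projection of $f$. So $f-s_{f,X}$ vanishes on $X$ and has norm at most $\|f\|_{\mathcal N_K}$, which gives

$$|f-s_{f,X}|_{k,\Omega}\le E_k(h,\Omega)\,\|f\|_{\mathcal N_K}\qquad\text{whenever }h_{X,\Omega}\le h.$$

Conversely, let $f$ compete in (4). For every $h'>h$, the set $Z(f)$ contains a finite set $X$ with $h_{X,\Omega}\le h'$, and then $s_{f,X}=0$. Since $f$ and $-f$ produce the same data, every other recovery method also has error at least $|f|_{k,\Omega}$ for one of them. In this sense $E_k$ is the optimal error bound in terms of the fill distance.

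## 4 Functions with Dense Zero Sets

We recall a classical fact ([12], see [11, Lemma 1]). If $\phi$ is entire, $|\phi(t)|\le e^{\sigma|\operatorname{Im}t|}$ and $\phi(0)=1$, then

$$|\phi(t)|\ge\cos\sigma t\qquad\text{for real }|t|<\pi/(2\sigma).\tag{5}$$

The next lemma is a quantitative substitute for (5) on a disc.

**Lemma 2** *Let $\sigma,\rho>0$, and let $F$ be holomorphic near $|t|\le\rho$ and real on the real axis. Suppose that $t_0,t_1\in(-\rho,\rho)$ satisfy $0<|t_1-t_0|<\pi/\sigma$ and*

$$F(t_0)=M:=\max_{[-\rho,\rho]}|F|,\qquad F(t_1)\le M\cos\sigma(t_1-t_0).$$

*On the circle $t=\rho e^{i\vartheta}$ put $y=|\operatorname{Im}t|$ and $D=|t-t_0|^2|t-t_1|^2$, and suppose that $|F|\le\varphi\sinh\sigma y$ there, with $\varphi$ continuous. Put $s_j=t_0+j\pi/\sigma$ and*

$$\kappa(t)=\frac{\rho^2-t^2}{(t-t_0)(t-t_1)(\rho^2-t_0t)(\rho^2-t_1t)}.$$

*Then there is a weight $W$ with $y\tanh\sigma y\le DW\le y\coth\sigma y$ such that*

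$$\Sigma:=\frac1\sigma\sum_{j\ne0,\ |s_j|<\rho}\big(M-|F(s_j)|\big)\kappa(s_j)\le\frac1\pi\int_0^{2\pi}(\varphi-M)\,W\,d\vartheta.\tag{6}$$

*All terms of $\Sigma$ are nonnegative.*

*Proof:* Let $S(t)=\sin\sigma(t-t_0)$ and $H(t)=(F(t)-M\cos\sigma(t-t_0))/S(t)$. The numerator has a zero of order at least two at $t_0$, so $H\kappa$ is regular there. It is regular at $\pm\rho$ because $\kappa(\pm\rho)=0$. Its only possible poles in the closed disc are therefore $t_1$ and the points $s_j$ occurring in $\Sigma$.

No such $s_j$ lies between $t_0$ and $t_1$, so $\kappa(s_j)>0$. The residue at $s_j$ is $-\sigma^{-1}(M-(-1)^jF(s_j))\kappa(s_j)$. The residue at $t_1$ is

$$\frac{H(t_1)}{(t_1-t_0)(\rho^2-t_0t_1)}\le0,$$

since $S(t_1)(t_1-t_0)>0$. On the circle we have $t\kappa(t)=-2i\operatorname{Im}t/D$. Taking real parts in the residue theorem gives

$$\frac1\pi\int_0^{2\pi}\frac{\operatorname{Im}t\,\operatorname{Im}H(t)}{D}\,d\vartheta\le-\Sigma .$$

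Now use $-\operatorname{Im}\cot(a+ib)=\sinh b\cosh b/|\sin(a+ib)|^2$ and $\sinh\sigma y\le|S|\le\cosh\sigma y$. They yield

$$\operatorname{Im}t\,\operatorname{Im}H\ge y\Big(M\frac{\sinh\sigma y\cosh\sigma y}{|S|^2}-\varphi\frac{\sinh\sigma y}{|S|}\Big)\ge(M-\varphi)\,\frac{y\sinh\sigma y\cosh\sigma y}{|S|^2}.$$

The claim follows with $W=y\sinh\sigma y\cosh\sigma y/(|S|^2D)$. □

For the rest of this section let $n\in\mathbb N$, $R>1+1/n$ and $\sigma=\pi n/2$. Put $\tau_j=1-(2j-1)/n$ for $1\le j\le n$, and $r_j=1+(2j-1)/n$ for $j\ge1$. Define

$$\omega(t)=\prod_{j=1}^n(t-\tau_j),\qquad\Phi(t)=\prod_{j=1}^n\frac{R(t-\tau_j)}{R^2-\tau_jt}.$$

The Blaschke product $\Phi$ has modulus one on $|t|=R$. The zeros of $\cos\sigma(1-t)$ are the $\tau_j$ and the $\pm r_j$. Both $\cos\sigma(1-t)$ and $\Phi$ have the parity of $n$. Hence $\cos\sigma(1-t)/\Phi(t)=g(t^2)$ with an entire function $g$ of order $1/2$, and Hadamard's theorem gives

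$$g(w)=g(0)\prod_{j\ge1}\Big(1-\frac w{r_j^2}\Big)\prod_{\tau_j>0}\Big(1-\frac{\tau_j^2w}{R^4}\Big).\tag{7}$$

Thus $g$ is positive and decreasing on $[0,1]$, with $g(1)=1/\Phi(1)$. By Stirling's formula,

$$\Phi(1)=\frac{\omega(1)}{R^n\prod_j(1-\tau_j/R^2)},\qquad\omega(1)=\frac{(2n)!}{(2n)^nn!}\sim\sqrt2\,\Big(\frac2e\Big)^n.\tag{8}$$

Our multiplier is the following function, which is holomorphic near $\mathbb B_R$:

$$G(z)=g(z\cdot z)\,\frac{R^2-z\cdot z}{R^2-z\cdot z+2R/\sigma}.$$

**Lemma 3** *If $|z|=R$, then $|R^2-z\cdot z|\le2R|\operatorname{Im}z|$ and $|G(z)|\le\sinh(\sigma|\operatorname{Im}z|)$.*

*Proof:* Write $z=x+iy$ with $x,y\in\mathbb R^d$. Then $q:=R^2-z\cdot z=2|y|^2-2i\,x\cdot y$, so $\operatorname{Re}q\ge0$ and $|q|\le2R|y|$. Therefore

$$\Big|\frac q{q+2R/\sigma}\Big|^2\le\frac{|q|^2}{|q|^2+4R^2/\sigma^2}\le\frac{\sigma^2|y|^2}{1+\sigma^2|y|^2}\le\tanh^2(\sigma|y|).$$

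Next we claim that

$$\log|g(w)|\le\log\cosh\Big(\sigma\sqrt{(R^2-\operatorname{Re}w)/2}\Big)\qquad\text{for }|w|\le R^2.$$

If $w=t^2$ with $|t|=R$, this is the inequality $|\cos\sigma(1-t)|\le\cosh(\sigma\operatorname{Im}t)$. The function

$$\log\cosh\sqrt s=\sum_{j\ge1}\log\Big(1+\frac{4s}{(2j-1)^2\pi^2}\Big)$$

is concave for $s\ge0$. So the right side of the claim is superharmonic in $w$, and the maximum principle proves the claim. For $w=z\cdot z$ it gives $|g(z\cdot z)|\le\cosh(\sigma|y|)$. Multiplying the two estimates completes the proof. □

Let $\mathcal Z_{n,R}$ be the set of functions $f\not\equiv0$ that are holomorphic near $\mathbb B_R$, real at real points, and have a real zero within distance $1/n$ of every point of $B$.

**Lemma 4** *Let $f\in\mathcal Z_{n,R}$ and $M=\max\{|fG(x)|:x\in\mathbb R^d,\ |x|\le R\}$. There is a line $p+t\theta$ meeting $B$ on which $fG$ or $-fG$ satisfies the hypotheses of Lemma 2 with this $M$, with $\rho=\sqrt{R^2-|p|^2}$, $\varphi(t)=|f(p+t\theta)|$ and $|t_1-t_0|\le1/n$.*

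*Proof:* By Lemma 3 the boundary condition holds on every line meeting $B$. After a change of sign let $fG(x_0)=M>0$. Then $|x_0|<R$, because $G$ vanishes at real points of norm $R$.

If $|x_0|\le1$, choose a real zero $x_1$ of $f$ with $|x_1-x_0|\le1/n$. Then $|x_1|<R$ and $fG(x_1)=0\le M\cos(\sigma|x_1-x_0|)$. Take the line through $x_0$ and $x_1$.

If $|x_0|>1$, take the line through $0$ and $x_0$, with $t_0=|x_0|$. The interval $[t_0-1/n,t_0+1/n)$ contains some $r_j$, and $G(r_j\theta)=0$ if $r_j\le R$. If $r_j<R$, put $t_1=r_j$. Otherwise $R-t_0<1/n$, so $fG(R\theta)=0<M\cos\sigma(R-t_0)$. Then any $t_1<R$ sufficiently close to $R$ will do. □

**Theorem 1** *Every $f\in\mathcal Z_{n,R}$ satisfies $|f(x)|\,G(x)\le\max_{\mathbb B_R}|f|$ for $x\in B$. In particular,*

$$\max_B|f|\le\Big(1+\frac{4R}{\pi n(R^2-1)}\Big)\,\Phi(1)\,\max_{\mathbb B_R}|f| .$$

*Proof:* Apply (6) on the line from Lemma 4. Since $\Sigma\ge0$ and $W>0$ almost everywhere, we get $M\le\max\varphi\le\max_{\mathbb B_R}|f|$. On $B$ the function $G$ is positive and takes its minimum at $|x|=1$. □

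The function $\Phi(z_1)$ shows that the factor in parentheses cannot be replaced by a number below one.

For native spaces we need mean values in place of the maximum. Given $f\in\mathcal Z_{n,R}$, put

$$F(z)=f(z)\,G(z)\Big(1-\frac{z\cdot z}{R^2}\Big)^4,\qquad M=\max_{x\in\mathbb R^d,\ |x|\le R}|F(x)|.\tag{9}$$

**Lemma 5** *On the line that Lemma 4 provides for $f(z)(1-z\cdot z/R^2)^4$ we have*

$$\Sigma+\frac M{32R^3}\le\frac{64\,I_R(f)}{R^3}.\tag{10}$$

*In particular $M\le2^{11}I_R(f)$. On every line meeting $B$ we have, for $|t|<\rho$,*

$$|F(p+t\theta)|\le e^{\sigma|\operatorname{Im}t|}\Big(M+16\,\frac{\rho+|t|}{\rho-|t|}\,I_R(f)\Big).\tag{11}$$

*Proof:* We use the notation of Lemma 2. Lemma 3 gives $\varphi\le16|f|y^4/R^4$. Also $D\ge y^4$ and $y\coth\sigma y\le y+1/\sigma\le2R$. Hence $\varphi W\le32|f|/R^3$.

On the other hand, $D\le16\rho^4$ and $\sigma\rho>\pi/2$. Concavity of $\tanh$ gives $\tanh\sigma y\ge\frac12|\sin\vartheta|$, so $W\ge\sin^2\vartheta/(32R^3)$. Inserting both bounds into (6) gives (10).

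On the upper half disc, $|F(p+t\theta)e^{i\sigma t}|$ is subharmonic. It is at most $M$ on the diameter and at most $16|f|$ on the arc. It is therefore bounded by $M$ plus the Poisson integral of $16|f|$ over the full circle. The Poisson kernel is at most $(\rho+|t|)/(\rho-|t|)$. This proves (11) for $\operatorname{Im}t\ge0$, and the rest follows by conjugation. □

## 5 Error Bounds on the Ball

In this section all constants and all $o(1)$ terms are independent of $d$ and $f$. Each derivative will cost the factor

$$L=L_n=\frac{\omega'(1)}{\omega(1)}=\sum_{j=1}^n\frac n{2j-1}\sim\frac{n\log n}2 .$$

Since $n/L\to0$, we have uniformly for complex $|\zeta|\le1$

$$\frac{\omega(1+\zeta/L)}{\omega(1)}=\prod_{j=1}^n\Big(1+\frac{n\zeta}{(2j-1)L}\Big)\longrightarrow e^\zeta .\tag{12}$$

**Lemma 6** *Fix $k\in\mathbb N_0$, $\mu\ge0$ and $R_0>1$. As $n\to\infty$, uniformly for $R\ge R_0$ and $f\in\mathcal Z_{n,R}$, and with $M$ from (9),*

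$$|e^{-\mu x\cdot x}f|_{k,B}\le e^{-\mu}(1-R^{-2})^{-4}\,\Phi(1)\,L^k\,\big(M+o(1)I_R(f)\big).$$

*Proof:* We have $e^{-\mu z\cdot z}f(z)=F(z)/\Psi(z\cdot z)$, where

$$\Psi(w)=e^{\mu w}g(w)\frac{R^2-w}{R^2-w+2R/\sigma}\Big(1-\frac w{R^2}\Big)^4 .$$

Let $\ell=-\Psi'/\Psi$. For $|w|\le1+1/n$ we have $|r_j^2-w|\ge(4j-3)/n$. So (7) gives, for large $n$,

$$\ell(w)=\sum_{j\ge1}\frac1{r_j^2-w}+O(n),\qquad\ell'(w)=O(n^2).$$

On $[0,1]$ all factors of $\Psi$ except $e^{\mu w}$ decrease, and $\sum r_j^{-2}\ge n/9>\mu$. Since $r_j+1=r_{j+n}-1$, the sum $\sum(r_j^2-1)^{-1}$ telescopes to $L/2$. Hence $0\le\ell\le L/2+O(n)$ on $[0,1]$.

Let $x\in B$, let $\theta$ be a real unit vector, and put $z=x+\zeta\theta/L$ with $|\zeta|\le1$. Then $z\cdot z=|x|^2+2\zeta\,x\cdot\theta/L+\zeta^2/L^2$. Taylor expansion of $\log\Psi$ gives

$$\frac{\Psi(|x|^2)}{\Psi(z\cdot z)}=e^{\gamma\zeta}+o(1),\qquad\gamma=\frac{2\ell(|x|^2)\,x\cdot\theta}L,\qquad|\gamma|\le1+o(1).$$

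Write $x=p+t'\theta$ with $p\cdot\theta=0$. Then $|t'|/\rho\le1/R_0$, so Lemma 5 gives $|F(x+t\theta)|\le CI_R(f)$ for $|t|\le1/n$. By Cauchy's estimate, $F(z)=F(x)+O(n/L)I_R(f)$. Together,

$$\Psi(|x|^2)\,e^{-\mu z\cdot z}f(z)=F(x)e^{\gamma\zeta}+o(1)I_R(f)\qquad(|\zeta|\le1).$$

Take the $k$-th derivative at $\zeta=0$, bounding the remainder by Cauchy's estimate. The claim follows from $M\le 2^{11}I_R(f)$ and

$$\Psi(|x|^2)\ge\Psi(1)=(1+o(1))\,e^\mu(1-R^{-2})^4/\Phi(1).\qquad\square$$

**Theorem 2** *Let $K=K_\mu$ with $\lambda>0$ and $\mu\ge0$, and let $k\in\mathbb N_0$. As $n\to\infty$, uniformly in $d$,*

$$E_k(1/n,B)=(1+o(1))\,\sqrt2\,e^{-\mu}\Big(\frac{n\log n}2\Big)^k\Big(\frac{2\sqrt\lambda}e\Big)^n\frac1{\sqrt{n!}}.$$

*Proof:* Put $R=\sqrt{n/\lambda}$ and $m=(n^n/n!)^{1/2}$. The product in (8) equals $\prod_{\tau_j>0}(1-\tau_j^2/R^4)$, which tends to $1$. So $m\Phi(1)\sim\omega(1)\lambda^{n/2}/\sqrt{n!}$, and we have to show that $E_k(1/n,B)\sim e^{-\mu}L^km\Phi(1)$.

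*Upper bound.* Let $e^{-\mu x\cdot x}f\not\equiv0$ compete in (4). Then $f\in\mathcal Z_{n,R}$ and $\|f\|_{\mathcal N_{K_{\exp}}}\le1$. Lemma 1 gives $I_R(f)\le e^{\lambda/2}m$. By Lemma 6 it suffices to prove $M\le(1+o(1))m$.

We first bound $F$ far from the origin. For a real unit vector $\theta$ let $\psi(t)=f(t\theta)/\Phi(t)$, which is holomorphic off $[-1,1]$. Then

$$F(t\theta)=\psi(t)\,\chi(t)\cos\sigma(1-t),\qquad\chi(t)=\frac{R^2-t^2}{R^2-t^2+2R/\sigma}\Big(1-\frac{t^2}{R^2}\Big)^4 .$$

Consider the boundary of the square with vertices $\pm3\pm3i$. There $|\cos\sigma(1-t)|$ equals $\cosh(\sigma\operatorname{Im}t)$ on the vertical sides and is at least $\sinh3\sigma$ on the horizontal sides. Moreover $\chi\to1$ there. So Lemma 5 gives $|\psi|\le Cm$ on this contour.

Split the Laurent series of $\psi$ in $|t|>1$ as $\psi_++\psi_-$, where $\psi_-$ contains the negative powers. Cauchy's formula on the square gives $|\psi_-(t)|\le Cm/|t|$ for $|t|\ge6$. On $|t|=R$ we have $|\psi(t)|=|f(t\theta)|$, and $I_R(f;0,\theta)\le m$ by Lemma 1. Parseval's identity and Cauchy–Schwarz give $|\psi_+(t)|\le m(1-|t|^2/R^2)^{-1/2}$. Consequently

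$$|F(x)|\le m(1+C/|x|)\qquad\text{for real }x\text{ with }6\le|x|\le R.\tag{13}$$

Put $r=\sqrt R$ and $m'=m(1+C/r)$, and suppose $M>m'$. On the line in (10), estimate (13) forces $|t_0|<r$, and hence $|t_1|<r+1$. For large $n$, at least $nr/4$ of the points $s_j$ lie in $[2r,3r]$. At each of them $|F(p+s_j\theta)|\le m'$ and $\kappa(s_j)\ge1/(C'r^2R^2)$. Thus (10) yields

$$\frac{M-m'}{2\pi C'rR^2}\le\Sigma\le\frac{64e^{\lambda/2}m}{R^3}.$$

Whether or not $M>m'$, we conclude that $M\le m(1+O(R^{-1/2}))$.

*Lower bound.* Let $V=\sum\tau_j^2\le n$ and $\phi(t)=\omega(t)\exp(Vt^2/(2R^4))$. The zero set of $f(x)=\phi(x_1)$ has fill distance $1/n$ in $Q$. By (12), the $k$-th derivative of $e^{-\mu t^2}\phi(t)$ at $t=1$ is $(1+o(1))e^{-\mu}L^k\omega(1)$. It remains to show that $\|f\|^2_{\mathcal N_{K_{\exp}}}\le(1+o(1))\,n!/\lambda^n$.

Termwise integration gives

$$\|f\|^2_{\mathcal N_{K_{\exp}}}=\int_0^\infty\frac1{2\pi}\int_0^{2\pi}|\phi(t)|^2d\vartheta\;e^{-T}dT,\qquad t=\sqrt{T/\lambda}\,e^{i\vartheta}.$$

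We use $\omega(t)=t^n\prod_{\tau_j>0}(1-\tau_j^2/t^2)$ and $|1-\zeta|^2\le\exp(-2\operatorname{Re}\zeta+|\zeta|^2)$. These give

$$|\phi(t)|^2\le|t|^{2n}\exp\big(V(R^{-4}-|t|^{-4})\operatorname{Re}t^2+n|t|^{-4}\big).$$

For $|T-n|\le n^{2/3}$ the exponent is $O(n^{-1/3})$. This range therefore contributes at most $(1+o(1))n!/\lambda^n$.

For all $T$ we have $|\phi(t)|^2\le\lambda^{-n}(T+\lambda)^ne^{\lambda T/n}$. After the substitution $T'=(1-\lambda/n)(T+\lambda)$, the remaining range contributes at most

$$C\lambda^{-n}\int_{T'>0,\ |T'-n|>n^{2/3}/2}T'^{\,n}e^{-T'}dT'.$$

This is $o(n!/\lambda^n)$ by Chebyshev's inequality for the gamma distribution. □

By monotonicity, Theorem 2 determines $E_k(h,B)$ for all other small $h$ up to a factor $O(h^{-1/2})$.

**Theorem 3** *Let $K=K_S$ with $0<c<1$, let $k\in\mathbb N_0$, and let $A_*$ be given by (3). There are $C,h_0>0$, depending only on $c$ and $k$, such that for all $h\le h_0$*

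$$C^{-1}\Big(\frac{\log(1/h)}h\Big)^ke^{-A_*/h}\le E_k(h,B)\le C\Big(\frac{\log(1/h)}h\Big)^ke^{-A_*/h}.$$

*Proof:* By monotonicity it suffices to treat $h=1/n$. Apply Lemmas 1, 5 and 6 with $\mu=0$, and let $R$ increase to $c^{-1/2}$. This gives $E_k(1/n,B)\le CL^k\Phi(1)$, where now $R=c^{-1/2}$.

The function $\Phi(x_1)$ has native norm one, and its zero set has fill distance $1/n$ in $Q$. The denominator of $\Phi$ changes by a factor $1+O(n/L)$ on $|t-1|\le1/L$. So (12) gives $\Phi^{(k)}(1)\sim L^k\Phi(1)$, which is the matching lower bound.

Finally, (8) and the midpoint rule give

$$\log\Phi(1)=n\Big(\log(2\sqrt c)-1-\frac12\int_{-1}^1\log(1-cs)\,ds\Big)+O(1)=-nA_*+O(1).\qquad\square$$

**Remark 1** The extremal zero sets above have fill distance $1/n$ in the whole cube. Theorems 2 and 3 therefore remain true if the fill distance is measured in $Q$, as in [1], and the error in $B$. The upper bounds apply in particular to nodes in $B$. The lower bounds also use nodes slightly outside $B$.

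## 6 Error Bounds on the Cube

From now on constants may depend on $d$. We begin with entire kernels.

**Theorem 4** *Let $\nu,\lambda>0$ and $k\in\mathbb N_0$. If $w_\alpha=\lambda^{|\alpha|}\alpha!^{2-\nu}$, then*

$$\log E_k(h,Q)=\frac\nu2\,\frac{\log h}h+O\Big(\frac1h\Big)\qquad(h\to0).$$

*The upper bound holds for all smaller weights. For the Gaussian the formula holds with $\nu=1$.*

*Proof:* Let $n=\lfloor1/h\rfloor$ and $R=n^{\nu/2}$, and let $f$ compete in (4). With $v=(2\lambda)^{1/\nu}n$ we have

$$\frac{(\lambda R^2)^j}{j!^\nu}=2^{-j}\Big(\frac{v^j}{j!}\Big)^\nu\le2^{-j}e^{\nu v}.$$

Hence $|f(z)|^2\le K(z,\bar z)\le(2e^{\nu v})^d\le C^n$ on $\mathbb B_R$. Theorem 1 and (8) give $|f|\le C^nR^{-n}$ on $B$.

Let $P$ be the Taylor polynomial of $f$ of degree $n-1$ at the origin. Cauchy's estimates give $|f-P|\le C^nR^{-n}$ on $\mathbb B_{\sqrt d+1}$. So $|P|\le C^nR^{-n}$ on $d^{-1/2}Q\subset B$. A univariate polynomial of degree at most $n$ grows by at most a factor $C^n$ from a fixed interval to a fixed disc. Applying this in each variable gives $|P|\le C^nR^{-n}$, and thus $|f|\le C^nR^{-n}$, on $\mathbb B_{\sqrt d+1}$. Another use of Cauchy's estimates yields $|f|_{k,Q}\le C^nn^{-\nu n/2}$.

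For the lower bound take $n=\lceil1/h\rceil$ and the function $\omega(x_1)$. The moduli of its coefficients sum to at most $2^n$, so its norm is at most $C^nn!^{\nu/2}$. By (8) and (12), $\omega^{(k)}(1)\ge C^{-n}$.

A factor $e^{-\mu x\cdot x}$ changes only the constants in both arguments. □

So the first bound in (2) holds with $a=1/2$ for all derivatives, and no larger $a$ is possible for that class.

We turn to $K_S$. Put $R=c^{-1/2}$ and $\Delta=\{z\in\mathbb C^d:\|z\|_\infty<R\}$.

**Definition 1** *Let $\gamma>0$, and let $v_1,\dots,v_J$ be holomorphic in $\Delta$, bounded by one, and without a common zero in $Q$. The function $u=\gamma\max_j\log|v_j|$ is* admissible *if*

$$\gamma\,\Big|\operatorname{Im}\frac{\nabla v_j(x)}{v_j(x)}\Big|>\frac\pi2\qquad\text{whenever }x\in Q\text{ and }|v_j(x)|=\max_i|v_i(x)|.\tag{14}$$

*We set $A_d=-\sup\{u(x):x\in Q,\ u\text{ admissible}\}$.*

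The example $J=1$, $v_1=e^{iz_1-R}$, $\gamma=2$ shows that $A_d$ is finite.

**Lemma 7** *Let $K=K_S$, $k\in\mathbb N_0$ and $\|f\|_{\mathcal N_K}\le1$. The following hold with constants independent of $f$.*

*(a) For each $\delta\in(0,1)$ there are $\varepsilon\in(0,\delta)$ and $C$ such that $|f|_{k,Q}\le C\max_{(1-\varepsilon)Q}|f|^{1-\delta}$.*

*(b) For each $\eta>0$ there are $\delta'>0$ and $C$ such that $|f|_{k,Q}\le C\max_{Q'}|f|^{\delta'}$ for every axis-parallel cube $Q'\subset Q$ of side $\eta$.*

*Proof:* Fix $1<R'<R$. Then $|f|\le C_0$ for $\|z\|_\infty\le R'$. For an interval $I\subset[-1,1]$ let $\varpi_I$ be its harmonic measure in $\{|t|<R'\}\setminus I$, extended by $1$ on $I$. The two-constants theorem, applied in one variable after another, gives

$$|f(z)|/C_0\le\Big(\max_{I_1\times\dots\times I_d}|f|/C_0\Big)^{\varpi_{I_1}(z_1)\cdots\varpi_{I_d}(z_d)}.$$

For intervals of length $\eta$, the exponent has a positive lower bound on $\|z\|_\infty\le(1+R')/2$. For $I=[\varepsilon-1,1-\varepsilon]$ we have $\varpi_I(t)\ge\varpi_{[-1,1]}(t/(1-\varepsilon))$. As $\varepsilon\to0$, this tends to $1$ uniformly on the complex $\varepsilon$-neighbourhood of $[-1,1]$. Cauchy's estimates now give both claims. □

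**Theorem 5** *For $K=K_S$ and every $k\in\mathbb N_0$,*

$$\lim_{h\to0}h\log E_k(h,Q)=-A_d .$$

*Proof: Lower bound.* We first reduce to $k=0$. Let $k\ge1$, let $f$ compete in (4), and let $P$ be its Taylor polynomial of degree $k-1$. Then $|f-P|\le C|f|_{k,Q}$ on $Q$, and $\max_Q|P|\le\max_{Z(f)}|P|+Ch\max_Q|P|$. So $E_0(h,Q)\le CE_k(h,Q)$ for small $h$.

Let $u$ be admissible, with no $v_j$ identically zero. By compactness, multiplying the $v_j$ by constants slightly below one preserves admissibility, and it changes $u$ arbitrarily little. By Sard's theorem we may thus assume that, for $i\ne j$, zero is a regular value of $\log|v_i/v_j|$ on $\{x\in(-R,R)^d:v_iv_j\ne0\}$.

Put $v^*(z)=\overline{v(\bar z)}$ and $q_{ij}=v_iv_i^*-v_jv_j^*$ for $i<j$. These functions are holomorphic, real at real points, bounded by $2$, and not identically zero. By compactness there is $\beta>0$ such that $|\nabla q_{ij}|>2\beta$ at all points of $Q$ where both $i$ and $j$ attain the maximum in (14). For $0<\varepsilon<1/2$ let

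$$U=\{x\in Q:\ |q_{ij}(x)|<\varepsilon\text{ and }|\nabla q_{ij}(x)|>2\beta\text{ for some }i<j\}.$$

With $N=\lceil\gamma/h\rceil$ define

$$f_h=\frac1{2J}\sum_{j=1}^J\big(v_j^N+v_j^{*N}\big)\cdot\prod_{i<j}\ \prod_{l\in\mathbb Z,\ |l|\beta h\le2\varepsilon}\frac{q_{ij}-l\beta h}3\cdot\prod_{i=1}^d\frac{z_i^2-(1-h)^2}{2R^2}.$$

This function is real at real points and bounded by one on $\Delta$, so $\|f_h\|_{\mathcal N_K}\le1$. We claim that for small $h$ every $x\in Q$ lies within distance $h$ of $Z(f_h)$. If some $|x_i|\ge1-2h$, the last product provides the zero. Otherwise the real ball of radius $h$ about $x$ lies in $Q$, and there are two cases.

Suppose $x\in U$, and take the corresponding pair $i<j$. Along the segment of length $h$ in the direction $\nabla q_{ij}(x)$, the function $q_{ij}$ increases by at least $\beta h$. So one factor of the middle product vanishes on this segment.

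Suppose $x\notin U$. At each point of the compact set $Q\setminus U$, a single index $j$ attains the maximum. By compactness and (14) there is $\eta\in(0,1)$, independent of $x$ and of small $h$, with the following two properties. On the ball, $|v_i|\le(1-\eta)|v_j|$ for $i\ne j$. Along the diameter parallel to $\operatorname{Im}(\nabla v_j/v_j)(x)$, the phase $N\arg v_j$ increases by at least $\pi+2\eta$. Hence $\operatorname{Re}v_j^N/|v_j|^N$ takes both values $\pm\sin\eta$ on that diameter. The other terms are exponentially smaller, so the sum in $f_h$ changes sign. This proves the claim.

Now let $x^*$ be an interior point of $Q$ at which no $q_{ij}$ vanishes. Such points are dense. Choose $\varepsilon$ with $4\varepsilon<|q_{ij}(x^*)|$ for all $i<j$, so that $x^*\notin U$. Evaluate $f_h$ at one of the two points just found near $x^*$. There the sum has modulus $\exp((u(x^*)+o(1))/h)$, and the last product is bounded away from zero. The middle product has at most $J^2(4\varepsilon/(\beta h)+1)$ factors, each of modulus at least $\min|q_{ij}(x^*)|/12$. Therefore

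$$\liminf_{h\to0}h\log E_0(h,Q)\ge u(x^*)-C\varepsilon,$$

with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ and varying $x^*$ and $u$ gives the lower bound $-A_d$.

*Upper bound.* Let $-A'=\limsup_{h\to0}h\log E_k(h,Q)$, which is finite. Choose a sequence $h\to0$ and competitors $f=f_h$ in (4) with $h\log|f|_{k,Q}\to-A'$. We build an admissible function from penalized translates of $f$, a variant of the sup-convolution used for viscosity solutions.

Fix $\delta\in(0,1)$ and take $\varepsilon$ from Lemma 7(a). Let $C_\varepsilon$ be a common bound for all $|f|$ on $\|z\|_\infty\le R-\varepsilon/2$. By Lemma 7(b) there is $C_1>0$ with the following property: for small $h$ and every $x\in Q$, some real $\xi$ with $|\xi|\le\varepsilon/8$ satisfies

$$|f((1-\varepsilon)x+\xi)|\ge C_\varepsilon e^{-C_1/h}.$$

Put $\Lambda=64C_1/\varepsilon^2$ and $\sigma'=(1-\varepsilon)\pi/2$. For $\zeta\in\mathbb B_{\varepsilon/2}$ define

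$$v_\zeta(z)=C_\varepsilon^{-1}f((1-\varepsilon)z+\zeta)\exp\Big(-\frac{\sigma'|\operatorname{Im}\zeta|+\Lambda|\zeta|^2}h\Big).$$

Each $v_\zeta$ is holomorphic and bounded by one in $\Delta$. For $x\in Q$, the maximum of $|v_\zeta(x)|$ over $\zeta$ is at least $e^{-2C_1/h}$. If $|\zeta|\ge\varepsilon/4$, then $|v_\zeta(x)|\le e^{-4C_1/h}$. So every maximizer satisfies $|\zeta|<\varepsilon/4$.

We show that for small $h$ no maximizer, for any $x\in Q$, is real. Suppose that $\xi$ is a real maximizer, and put $x_0=(1-\varepsilon)x+\xi\in Q$. Then $f(x_0+ht_1\theta)=0$ for some real unit vector $\theta$ and some $t_1\in(0,1]$. The function

$$\phi(t)=e^{-2\Lambda t\,\xi\cdot\theta}f(x_0+ht\theta)/f(x_0)$$

satisfies $\phi(0)=1$ and $\phi(t_1)=0$. Maximality of $\xi$ gives

$$|\phi(t)|\le\exp(\sigma'|\operatorname{Im}t|+\Lambda h|t|^2)\qquad\text{for }|t|\le\varepsilon/(4h).$$

If this happened for arbitrarily small $h$, Montel's theorem would give an entire function bounded by $e^{\sigma'|\operatorname{Im}t|}$, equal to $1$ at $0$, and vanishing somewhere in $[0,1]$. Since $\sigma'<\pi/2$, this contradicts (5).

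At a nonreal maximizer we may differentiate $\log|v_\zeta(x)|$ with respect to $\operatorname{Im}\zeta$. The derivative vanishes, which gives

$$\Big|\operatorname{Im}\frac{\nabla v_\zeta(x)}{v_\zeta(x)}\Big|=(1-\varepsilon)\frac{\sigma'+2\Lambda|\operatorname{Im}\zeta|}h>\frac\pi{2\gamma},\qquad\gamma:=\frac h{(1-\varepsilon)^2}.$$

Fix a small $h$. The pairs $(x,\zeta)$ with $v_\zeta(x)\ne0$ and $|\operatorname{Im}(\nabla v_\zeta/v_\zeta)(x)|>\pi/(2\gamma)$ form an open subset of the compact set $Q\times\mathbb B_{\varepsilon/2}$. It contains all maximizing pairs, and hence all pairs that are sufficiently close to maximizing in value. So $u=\gamma\max_{\zeta\in Y}\log|v_\zeta|$ is admissible for a sufficiently fine finite net $Y\subset\mathbb B_{\varepsilon/2}$. We include $0$ in $Y$ and obtain

$$-A_d\ge\gamma\log\Big(\max_{(1-\varepsilon)Q}|f|/C_\varepsilon\Big).$$

Apply Lemma 7(a) and let $h\to0$. This gives $A'\ge(1-\varepsilon)^2(1-\delta)A_d$. Since $\varepsilon<\delta$ and $\delta$ was arbitrary, $A'\ge A_d$. □

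Thus the second bound in (2) holds for all derivatives with every $A<A_d$, and it fails for $K_S$ with every $A>A_d$.

**Corollary 1** *Let $R=c^{-1/2}$. For every $d$ and every $\delta\in(0,1)$,*

$$\frac{(1-\delta)\log(eR)\log R}{\log(2R/\delta)}\le A_d\le A_1=A_* .$$

*In particular $A_d\ge\frac16\log(1/c)$, and $A_d\sim\frac12\log(1/c)$ as $c\to0$, uniformly in $d$.*

*Proof:* Theorem 3 gives $A_1=A_*$, and the function $\Phi(x_1)$ gives $A_d\le A_*$.

Let $f$ compete in (4) for $\Omega=Q$, and let $x\in Q$ and $t\in[-\delta,\delta]$. Let $n$ be the largest even integer not exceeding $(1-\delta)/h$. For small $h$ the function $z\mapsto f(tx+(1-\delta)z)$ lies in $\mathcal Z_{n,R}$ or vanishes identically. It is bounded on $\mathbb B_R$ independently of $f$, because $\delta+(1-\delta)R<R$. For even $n$, Stirling's formula gives $1/g(0)=R^{-n}|\omega(0)|\sim2(eR)^{-n}$. Theorem 1 at the origin therefore yields

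$$|f(tx)|\le C(eR)^{-(1-\delta)/h}\qquad(-\delta\le t\le\delta).$$

For $1<R'<R$, the function $t\mapsto f(tx)$ is uniformly bounded inside the ellipse with foci $\pm\delta$ through $R'$. In this ellipse, the harmonic measure of $[-\delta,\delta]$ at $t=1$ is

$$1-\frac{\operatorname{arcosh}(1/\delta)}{\operatorname{arcosh}(R'/\delta)}\ge\frac{\log R'}{\log(2R'/\delta)}.$$

The two-constants theorem bounds $|f(x)|$ accordingly. Theorem 5 and the limit $R'\to R$ then give the lower bound for $A_d$. The last two statements follow with $\delta=1/2$ and $\delta=1/\log R$, since $A_*=\log R+O(1)$. □

## 7 Future Work

Two questions remain open on the cube. We have not determined the best constant $b$ that goes with $a=1/2$ in (2), and we have not evaluated $A_d$ for $d\ge2$. On the ball, it would be interesting to replace Theorem 3 by an asymptotic equality, and to describe $E_k(h,B)$ for the Gaussian precisely between consecutive values $h=1/n$.
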